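# Epistemic Skills: The Boundary of Decidability and Axiomatizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Wáng introduced 2048 epistemic logics in which agents gain and lose knowledge by gaining and losing skills. We determine which of these logics are decidable, and which are recursively axiomatizable in the sense that their validities are recursively enumerable. When the quantifiers over updates range over finite nonempty skill sets, each satisfiability problem is complete for PSPACE, EXPTIME, $\Pi^0_1$ or $\Sigma^1_1$, and we identify the class in every case. In particular, the full logic has no recursive axiomatization. When the quantifiers range over arbitrary skill sets, every logic with a quantifier is undecidable, but it is recursively axiomatizable exactly when it lacks common knowledge. Under this second semantics, satisfiability for the full logic is $\Sigma^2_1$ complete, and some formula is satisfiable exactly when the continuum hypothesis holds. The results for logics with quantifiers also hold over models in which each skill induces a partition.

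## 1 Introduction

Dynamic epistemic logic explains knowability by quantifying over changes of information [4]. Such quantifiers are costly. Arbitrary public announcement logic is undecidable [5], and with common knowledge its satisfiability problem is $\Sigma^1_1$ hard [6]. This motivates the search for other notions of knowability that are decidable, or at least recursively axiomatizable.

Liang and Wáng [1] proposed a notion based on *epistemic skills*. An agent's skills determine which worlds she can distinguish, and three quantifiers range over the ways of adding, removing and replacing skills. Together with four kinds of group knowledge and four update modalities, these generate 2048 logics. The paper [1] studies model checking and leaves open the decidability and axiomatization of the full logic. Its journal version [2] proves PSPACE and EXPTIME completeness of satisfiability for the sixteen static logics, and leaves the problem open for all logics with updates or quantifiers. Axiomatizations of static logics appear in [3].

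The two versions interpret the quantifiers differently. In [1] they range over finite nonempty skill sets, and in [2] over all skill sets. We call these the *finite* and the *unrestricted* semantics, and treat both. Let $\Lambda$ be the set of operators added to basic epistemic logic, and put

$$\Lambda_\uparrow=\{D,E,+,-,=,\equiv,\boxplus,\Box\},\qquad \Lambda_\downarrow=\{E,F,+,-,=,\equiv,\boxminus\}.$$

Theorems 3, 14 and 18 classify satisfiability as follows. The lower bounds for logics with quantifiers use several agents.

| Semantics | Operators | Satisfiability |
|---|---|---|
| either | no quantifier; $\Lambda$ includes $\{C\}$, $\{=,-\}$ or $\{=,F\}$ | EXPTIME complete |
| either | no quantifier; otherwise | PSPACE complete |
| finite | a quantifier; $\Lambda\subseteq\Lambda_\uparrow$ or $\Lambda\subseteq\Lambda_\downarrow$ | $\Pi^0_1$ complete |
| finite | a quantifier; otherwise | $\Sigma^1_1$ complete |
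| unrestricted | a quantifier; $C\notin\Lambda$ | $\Pi^0_1$ complete |
| unrestricted | a quantifier; $C\in\Lambda$ | $\Sigma^1_1$ hard, in $\Sigma^2_1$ |
| unrestricted | $\{C,D,F,\Box\}\subseteq\Lambda$ | $\Sigma^2_1$ complete |

The fifth row is the least expected. Quantification over a full power set usually destroys axiomatizability, as it does for many modal logics with propositional quantifiers [8]. Here it restores axiomatizability. The largest logic without common knowledge is highly undecidable under the finite semantics, yet reduces to first-order logic under the unrestricted one. The reason is that formulas cannot distinguish the algebra of skill sets from its quotients, and we can build enough quotients in ZFC.

The closest precedent for this reversal comes from intermediate logics. Skvortsov's logic of infinite problems is recursively axiomatizable [9], whereas Medvedev's logic of finite problems was recently shown to be undecidable, indeed $\Pi^0_1$ complete [10, 11]. Those logics move through a power set in one direction. We must handle both directions, together with unions and intersections. Our basic undecidability argument is related to that for propositional term-modal logic, whose quantifiers also range over modal indices (see [7]). We also use Henkin's idea of general models [12]. For an earlier $\Sigma^2_1$ complete modal satisfiability problem, see [13].

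Section 2 recalls the logics and gives two model constructions. Section 3 proves the classification, and Section 4 discusses what remains open.

## 2 Logics

Fix countably infinite sets $\mathsf P$ of atoms, $\mathsf A$ of agents and $\mathsf S$ of skills.

### 2.1 Syntax

The full language of [1] is given by

$$\begin{aligned}\varphi::={}&p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid E_G\varphi\mid F_G\varphi\mid{}\\&(+_S)_a\varphi\mid(-_S)_a\varphi\mid(=_S)_a\varphi\mid(\equiv_b)_a\varphi\mid\boxplus_a\varphi\mid\boxminus_a\varphi\mid\Box_a\varphi,\end{aligned}$$

where $G\subseteq\mathsf A$ and $S\subseteq\mathsf S$ are finite and nonempty. We keep this syntax under both semantics, so formulas are always finite strings.

For $\Lambda\subseteq\{C,D,E,F,+,-,=,\equiv,\boxplus,\boxminus,\Box\}$, the language $\mathcal L_\Lambda$ has the Boolean connectives, the operators $K_a$, and the operators listed in $\Lambda$. Its logic is $\mathrm L_\Lambda$. The *quantifiers* are $\boxplus$, $\boxminus$ and $\Box$. A hat marks the dual of an operator, as in $\hat K_a$. A skill is *named* in a formula if it occurs in one of its update modalities.

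### 2.2 Semantics

A *frame* is a pair $(W,E)$, where $W\neq\emptyset$ and $E:W\times W\to\wp(\mathsf S)$ is symmetric and *positive*: $E(w,u)=\mathsf S$ implies $w=u$. A *model* $(W,E,C,\beta)$ adds a capability function $C:\mathsf A\to\wp(\mathsf S)$ and a valuation $\beta:W\to\wp(\mathsf P)$. For $X\subseteq\mathsf S$, write

$$R_X=\{(w,u)\mid X\subseteq E(w,u)\},$$

and let $R_X(w)$ be the set of $R_X$-successors of $w$. The operators are interpreted as follows.

- $K_a$, $D_G$ and $F_G$ are the boxes of $R_X$, where $X$ is $C(a)$, $\bigcup_{a\in G}C(a)$ and $\bigcap_{a\in G}C(a)$, respectively.
- $E_G$ is the box of $\bigcup_{a\in G}R_{C(a)}$, and $C_G$ is the box of the transitive closure of this relation.
- $(+_S)_a$, $(-_S)_a$, $(=_S)_a$ and $(\equiv_b)_a$ replace $C(a)$ by $C(a)\cup S$, $C(a)\setminus S$, $S$ and $C(b)$, respectively.
- $\boxplus_a\psi$, $\boxminus_a\psi$ and $\Box_a\psi$ say that, for every $S\in\mathrm{Adm}$, the formula $\psi$ holds after $C(a)$ is replaced by $C(a)\cup S$, $C(a)\setminus S$ and $S$, respectively.

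In the finite semantics, $\mathrm{Adm}$ consists of the finite nonempty subsets of $\mathsf S$. In the unrestricted semantics, $\mathrm{Adm}=\wp(\mathsf S)$.

A *partition* frame or model is one in which every $R_{\{s\}}$ is an equivalence relation. In such a model, individual knowledge satisfies S5 before and after every update.

### 2.3 Two constructions of models

The first construction is an unravelling. It realizes a decreasing family of relations even when that family does not respect intersections.

**Lemma 1.** *Let $\mathcal X\subseteq\wp(\mathsf S)$ contain $\emptyset$ and $\mathsf S$. Let $(T_X)_{X\in\mathcal X}$ be symmetric relations on a nonempty set $V$ such that $T_\emptyset=V\times V$, $T_{\mathsf S}$ is contained in the identity, and $X\subseteq Y$ implies $T_Y\subseteq T_X$. Then there are a frame $(W,E)$ and a surjection $\pi:W\to V$ with*

$$\pi[R_X(\sigma)]=T_X(\pi\sigma)\qquad\text{for all }\sigma\in W,\ X\in\mathcal X.\tag{1}$$

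*If every $T_X$ is an equivalence relation, the frame can be taken to be a partition frame.*

*Proof.* Let $W$ be the forest of sequences $(v_0,X_1,v_1,\dots,X_n,v_n)$ with $n\ge0$, $X_i\in\mathcal X\setminus\{\mathsf S\}$ and $(v_{i-1},v_i)\in T_{X_i}$. Let $\pi$ return the last entry. Label the edge between such a sequence and its parent by $X_n$. Put $E(\sigma,\sigma)=\mathsf S$ if $(\pi\sigma,\pi\sigma)\in T_{\mathsf S}$, and label all remaining pairs by $\emptyset$. This defines a frame.

In each case the label $Y=E(\sigma,\sigma')$ lies in $\mathcal X$ and $(\pi\sigma,\pi\sigma')\in T_Y$. This gives the inclusion from left to right in (1). Conversely, let $v\in T_X(\pi\sigma)$. If $X\neq\mathsf S$, the child $(\sigma,X,v)$ is the required successor. If $X=\mathsf S$, then $v=\pi\sigma$, and $\sigma$ itself is the required successor.

For the last claim, redefine $E(\sigma,\sigma')$ as the intersection of the labels on the path from $\sigma$ to $\sigma'$. It is $\mathsf S$ when $\sigma=\sigma'$, and we take it to be $\emptyset$ when there is no path. This is a partition frame. The inclusion from left to right now follows from reflexivity and transitivity of $T_X$, and the other inclusion is proved as before. ∎

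Equation (1) passes to unions of relations and to transitive closures, so it also applies to $E_G$ and $C_G$.

The second construction lets a world test a monotone property of a skill set. For this construction and the reductions that use it, identify $\mathsf S$ with $\mathbb N\cup\{s_o,s_d,s_e\}$. A *test* is a family $\mathcal U\subseteq\wp(\mathbb N)$ that is closed under supersets, contains $\mathbb N$ and omits $\emptyset$.

**Lemma 2.** *Let $Z$ be a nonempty set with equivalence relations $\sim_d$ and $\sim_e$. Let $\Phi\subseteq\mathsf P$, and let $\mathcal U(z,q)$ be a test for each $z\in Z$ and $q\in\Phi$. There are a partition frame with $W\supseteq Z$, a map $w\mapsto\bar w$ from $W$ to $Z$ fixing $Z$, and a valuation of $\Phi$, such that:*

1. *$R_{\{s_o\}}$ is universal, $R_{\{s_d\}}=\{(w,u)\mid\bar w\sim_d\bar u\}$ and $R_{\{s_e\}}=\{(w,u)\mid\bar w\sim_e\bar u\}$;*
2. *for $z\in Z$, $q\in\Phi$ and $X\subseteq\mathsf S$, the atom $q$ is true throughout $R_X(z)$ iff $X\cap\mathbb N\in\mathcal U(z,q)$.*

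*Proof.* Add to $Z$ all triples $w=(z,q,Y)$ with $Y\in\wp(\mathbb N)\setminus\mathcal U(z,q)$, and put $\bar w=z$. Make $q$ false exactly at the triples whose middle entry is $q$. Clause 1 defines the partitions for $s_o$, $s_d$ and $s_e$. For a skill $k\in\mathbb N$, the class of $z\in Z$ consists of $z$ and the triples $(z,q,Y)$ with $k\in Y$. All other classes of $k$ are singletons. Let $E(w,u)$ be the set of skills for which $w$ and $u$ share a class. Positivity holds because every $k\in\mathbb N$ separates the members of $Z$, and no triple has $Y=\mathbb N$.

Let $X'=X\cap\mathbb N$. If $X'\notin\mathcal U(z,q)$, then $(z,q,X')\in R_X(z)$, and $q$ is false there. If $X'\in\mathcal U(z,q)$, then $X'\ne\emptyset$. A world of $R_X(z)$ falsifying $q$ would therefore be a triple $(z,q,Y)$ with $Y\supseteq X'$. No such triple exists, since tests are closed under supersets. ∎

## 3 Complexity of Satisfiability

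### 3.1 The input and the complexity classes

The input is a formula, with its length measured as in [1]. We call a logic *recursively axiomatizable* if its validities are recursively enumerable, that is, if its satisfiability problem is in $\Pi^0_1$.

For the undecidable classes we use computable many-one reductions from three problems. Addition and multiplication are treated as ternary relations.

- **(P1)** Satisfiability of equality-free $\forall\exists\forall$ sentences with unary and binary relation symbols is $\Pi^0_1$ complete [14]. A satisfiable sentence without equality has a model with domain $\mathbb N$.
- **(P2)** Whether a first-order sentence holds in some expansion of $(\mathbb N,<,+,\times)$ by a unary predicate is $\Sigma^1_1$ complete.
- **(P3)** Whether a sentence of second-order arithmetic, with an extra predicate $\Gamma$ on sets, holds for some $\Gamma\subseteq\wp(\mathbb N)$ is $\Sigma^2_1$ complete.

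The last two statements are the normal forms for the classes concerned.

### 3.2 Logics without quantifiers: PSPACE or EXPTIME complete

**Theorem 3.** *Suppose $\Lambda$ contains no quantifier. Satisfiability for $\mathrm L_\Lambda$ is EXPTIME complete if $\Lambda$ includes $\{C\}$, $\{=,-\}$ or $\{=,F\}$, and PSPACE complete otherwise.*

*Proof. Upper bounds.* Fix $\varphi$ and an initial capability function $C$. Each occurrence of a knowledge operator is evaluated under one capability function, determined by $C$ and the updates above that occurrence. List the skill sets used by these occurrences, together with $\emptyset$ and $\mathsf S$, as $X_1,\dots,X_m$, where $m\le|\varphi|+2$. Call $\{(i,j)\mid X_i\subseteq X_j\}$ the *pattern* of $C$.

Whether an unnamed skill lies in $X_i$ depends only on which agents of $\varphi$ initially have it. To realize a pattern, it therefore suffices to specify the initial owners of the named skills, of one witness for each non-inclusion, and of one unnamed skill. All remaining skills can be copies of the last one. Thus the patterns can be enumerated in polynomial space.

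Given a pattern, define programs of PDL with converse, using a fresh atom $\ell$. Let $\rho_i$ be the universal program if $X_i=\emptyset$, and otherwise let

$$\rho_i=\ell?\ \cup\ \bigcup\{r_j\cup r_j^{-}\mid X_i\subseteq X_j\ne\mathsf S\}.$$

Obtain $\varphi'$ by deleting the updates and replacing each knowledge operator by the box of the appropriate $\rho_i$, union of these, or transitive closure of a union.

A model of $\varphi$ with this pattern yields a model of $\varphi'$: interpret $r_j$ as $R_{X_j}$, and make $\ell$ true where $E(w,w)=\mathsf S$. Conversely, in any model of $\varphi'$ the relations $\rho_i$ satisfy the hypotheses of Lemma 1, which yields a model of $\varphi$. The universal program can be replaced by the star of the union of all atomic programs, one fresh program, and their converses. Since PDL with converse is in EXPTIME [15], so is our problem.

Now suppose $\Lambda$ includes none of the three sets. Given a model of $\varphi$, adjoin one skill that belongs to all edges and initial capabilities, and another that belongs to none. Rename the unnamed skills so that the set of skills is again $\mathsf S$. Truth of $\varphi$ is preserved, and no edge label or set used by $\varphi$ equals $\mathsf S$. No set used by $\varphi$ is empty either. Indeed, if $=$ is absent, each contains the first new skill. If $-$ and $F$ are absent, no operation can produce an empty set.

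We may therefore restrict attention to such patterns and omit $\ell?$. The formula $\varphi'$ then uses only unions of atomic programs and their converses. Satisfiability of these formulas is in PSPACE [16, Chapter 4].

*Lower bounds.* The logic $\mathrm L$ is PSPACE hard and $\mathrm L_C$ is EXPTIME hard [2]. In the remaining cases, one of

$$(=_{\{s\}})_b(-_{\{s\}})_bK_b,\qquad (=_{\{s\}})_b(=_{\{s'\}})_cF_{\{b,c\}}\quad(s\ne s')$$

is a universal modality $\mathsf U$ for formulas that mention only another agent $a$.

It is EXPTIME hard to decide whether a basic modal formula $\psi$ is satisfiable in a Kripke model in which a formula $\gamma$ holds everywhere [17, Chapter 6]. Take exclusive and exhaustive Boolean formulas $\kappa_0,\kappa_1,\kappa_2$ in fresh atoms. Let $t_i$ fix atoms, commute with the connectives, and satisfy $t_i(\Diamond\chi)=\hat K_a(\kappa_{i+1}\wedge t_{i+1}\chi)$, with indices modulo 3. Then

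$$\kappa_0\wedge t_0\psi\wedge\mathsf U\bigwedge_i(\kappa_i\to t_i\gamma)$$

is satisfiable iff the instance is positive. In one direction, keep the $a$-edges that increase the index by one. In the other, unravel the Kripke model into a tree, index its worlds by depth modulo 3, and label its edges by $C(a)=\{s\}$. ∎

### 3.3 Logics with quantifiers: undecidable

We use agents as first-order variables. Different agents may start with different skills, so the quantifiers $\boxplus$ and $\boxminus$ need not give them the same range. We therefore compare skill sets by the knowledge they provide.

Fix a quantifier $Q$ and three agents $o,d,e$ that are never updated. Let $U$ be either $K_o$ or $C_{\{d,e\}}$. Take an atom $p$, an atom $r_P$ for each relation symbol $P$, and six atoms $x_j,y_j$ ($j=1,2,3$) called *probes*. For knowledge operators $O$ and $O'$, define

$$\begin{aligned}\langle p\rangle\psi&:=\hat U(p\wedge\psi), & \mathrm{at}_j(a)&:=K_ax_j\wedge\neg K_ay_j,\\ \mathrm{num}(a)&:=\langle p\rangle\mathrm{at}_1(a),\qquad & O\approx O'&:=U\Big(p\to\bigwedge_{q\text{ a probe}}(Oq\leftrightarrow O'q)\Big).\end{aligned}$$

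**Definition 4 (induced formula).** Let $\theta$ be a first-order sentence with equality and relation symbols of arity 1, 2 or 3. Rename its variables so that none is bound twice, and identify them with agents other than $o,d,e$. Let $*$ commute with the connectives, and put

$$\begin{aligned}P(a_1,\dots,a_k)^*&:=\langle p\rangle\Big(r_P\wedge\bigwedge_{j\le k}\mathrm{at}_j(a_j)\Big),\\(a=b)^*&:=K_a\approx K_b,\\(\forall a\,\psi)^*&:=Q_a(\mathrm{num}(a)\to\psi^*).\end{aligned}$$

With $a,b$ ranging over the variables of $\theta$, the *induced formula* is

$$\theta^Q:=\theta^*\wedge\bigwedge_a\hat Q_a\,\mathrm{num}(a)\wedge\bigwedge_{a\ne b}Q_a\hat Q_b(K_a\approx K_b).$$

In a model $M$ with a designated world $w$, call the $p$-worlds accessible from $w$ by $U$ the *slots*. Updates of the variables do not change the slots. The *trace* of $X\subseteq\mathsf S$ is

$$\tau(X)=\{(z,q)\mid z\text{ is a slot, }q\text{ is a probe, and }q\text{ is true throughout }R_X(z)\}.$$

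Let $\mathrm{Rng}(a)$ be the family of sets that $Q_a$ can give to $a$, starting from her initial capability.

**Lemma 5.** *Under either semantics, if $M,w\models\theta^Q$, then $\theta$ has a model $\mathfrak A$. For every variable $a$, the domain of $\mathfrak A$ is the set of traces of those members of $\mathrm{Rng}(a)$ that make $\mathrm{num}(a)$ true at $w$. Its relations are defined by the translated atomic formulas.*

*Proof.* The formula $K_a\approx K_b$ says that the current sets of $a$ and $b$ have the same trace. By the last conjunct of $\theta^Q$, the set $\tau[\mathrm{Rng}(a)]$ is independent of $a$.

The truth at $w$ of $\mathrm{num}(a)$ and of $P(a_1,\dots,a_k)^*$ depends only on the traces of the current sets, and not on which agents hold them. Thus $\mathfrak A$ is well defined, and the middle conjunct makes it nonempty. No variable is bound twice, so each $Q_a$ in $\theta^*$ is evaluated while $a$ still has her initial capability. It therefore ranges over $\mathrm{Rng}(a)$.

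By induction on subformulas $\psi$ of $\theta$, the formula $\psi^*$ holds at $w$ iff $\psi$ holds in $\mathfrak A$ under the corresponding assignment of traces. ∎

For the converse, we read a number off a skill set using one of the functions

$$v^+(X)=\min(\mathbb N\setminus X)-1,\qquad v^-(X)=\min(\mathbb N\cap X)-1,$$

where $\min\emptyset=\infty$. Their values lie in $\mathbb N\cup\{-1,\infty\}$, and

$$v^+(X\cap Y)=\min\{v^+(X),v^+(Y)\},\qquad v^-(X\cup Y)=\min\{v^-(X),v^-(Y)\}.\tag{2}$$

**Definition 6 (induced model).** Let $\mathfrak N$ be a structure with domain $\mathbb N$. Let $v=v^+$; if $Q=\boxminus$, we also allow $v=v^-$. Apply Lemma 2 to $Z=\mathbb N^3$, where

$$z\sim_dz'\iff z_1=z'_1,\qquad z\sim_ez'\iff z_1+(z_2\bmod2)=z'_1+(z'_2\bmod2).$$

For $v=v^+$, use the tests

$$\mathcal U(z,x_j)=\{X\mid v(X)\ge z_j\},\qquad \mathcal U(z,y_j)=\{X\mid v(X)>z_j\}.$$

For $v=v^-$, reverse both inequalities. Make $p$ true exactly on $Z$. Make $r_P$ true exactly at those $z\in Z$ with $(z_1,\dots,z_k)\in P^{\mathfrak N}$, where $k$ is the arity of $P$.

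The agents $o,d,e$ have capabilities $\{s_o\},\{s_d\},\{s_e\}$. All other agents start with $\mathsf S$ if $Q=\boxminus$, and with $\emptyset$ otherwise. The *root* is $(0,0,0)$.

**Lemma 7.** *Under either semantics, if $\mathfrak N\models\theta$, then $\theta^Q$ holds at the root of the induced model.*

*Proof.* Since $(n,1,0)\sim_e(n+1,0,0)$, the slots are all of $Z$ for either choice of $U$. If $a$ has the set $X$, then $\mathrm{at}_j(a)$ holds at $z\in Z$ iff $v(X)=z_j$. Hence $\mathrm{num}(a)$ holds iff $v(X)\in\mathbb N$. Two sets have the same trace iff they have the same value under $v$.

All variables have the same range, and every $n\in\mathbb N$ is the value of a member of that range. For $v^+$, take $\{0,\dots,n\}$ if $Q\ne\boxminus$, and $\mathsf S\setminus\{n+1\}$ if $Q=\boxminus$. For $v^-$, take $\mathsf S\setminus\{0,\dots,n\}$. The last two conjuncts of $\theta^Q$ follow. The structure of traces is isomorphic to $\mathfrak N$, so the induction in Lemma 5 gives $\theta^*$. ∎

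Taking $U=K_o$ and using (P1), we obtain the following.

**Corollary 8.** *Under either semantics, satisfiability for each of $\mathrm L_\boxplus$, $\mathrm L_\boxminus$ and $\mathrm L_\Box$ is $\Pi^0_1$ hard. This holds with four agents, both over all models and over partition models.*

### 3.4 Expressing finiteness: $\Sigma^1_1$ hard

Let $\mathrm{Ar}$ be a first-order sentence with the following content. The relation $<$ is a strict linear order with a least element, every element has an immediate successor, and $+$ and $\times$ are graphs of functions satisfying the usual recursion equations. A model of $\mathrm{Ar}$ in which each element has finitely many predecessors is standard. We now identify the operators that can enforce this condition.

**Lemma 9.** *Satisfiability for $\mathrm L_\Lambda$ is $\Sigma^1_1$ hard, both over all models and over partition models, in each of these cases:*

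1. *$\Lambda=\{C,Q\}$ for a quantifier $Q$, under either semantics;*
2. *$\Lambda=\{F,Q\}$ for $Q\in\{\boxplus,\Box\}$, under the finite semantics;*
3. *$\Lambda=\{\boxminus,Q\}$ for $Q\in\{\boxplus,\Box\}$, under the finite semantics;*
4. *$\Lambda=\{D,Q\}$ for $Q=\boxminus$, under the finite semantics.*

*Proof.* Let $\theta$ be the conjunction of $\mathrm{Ar}$ with an instance of (P2). Fix two of its variables $a,b$, and write $a\prec b$ for $\mathrm{num}(a)\wedge\mathrm{num}(b)\wedge(a<b)^*$. In each case we give a formula $\mathrm{Fin}$ with two properties:

- In a model of $\theta^Q\wedge\mathrm{Fin}$, each element of the structure $\mathfrak A$ of Lemma 5 has finitely many predecessors.
- If $\mathfrak N$ is a standard model of $\theta$, then $\theta^Q\wedge\mathrm{Fin}$ holds at the root of its induced model, possibly after adding some worlds.

It follows that $\theta^Q\wedge\mathrm{Fin}$ is satisfiable iff the instance is positive.

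*Case 1.* Take $U=C_{\{d,e\}}$ and $v=v^+$. Put $\mathrm{near}(a):=\hat K_d(p\wedge K_ax_1)$. Let $\mathrm{Fin}$ be the conjunction of

$$Q_a(\mathrm{num}(a)\to\mathrm{near}(a)),\tag{3}$$

$$Q_aQ_b\big(a\prec b\to U(\mathrm{near}(a)\to K_d\,\mathrm{near}(b)\wedge K_e\,\mathrm{near}(b))\big),\tag{4}$$

$$Q_aQ_b\big(a\prec b\to U(p\wedge\mathrm{at}_1(b)\to\neg\mathrm{near}(a))\big).\tag{5}$$

Suppose $M,w\models\theta^Q\wedge\mathrm{Fin}$, and give $b$ a set with trace $n\in\mathfrak A$. Some slot $z$ satisfies $\mathrm{at}_1(b)$. Choose a $\{d,e\}$-path $w=w_0,\dots,w_k=z$ with $k\ge1$. By symmetry, every $w_i$, including $w_0$, is accessible by $U$. The $p$-worlds that $d$ accesses from $w_i$ are slots, so the truth of $\mathrm{near}$ at $w_i$ depends only on the trace of its argument.

If there were elements $n_0<\dots<n_k<n$, then (3) and (4) would make $\mathrm{near}$ true of $n_i$ at $w_i$ for every $i$. For $i=k$ this contradicts (5). So $n$ has at most $k$ predecessors.

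In the induced model, when $a$ has the set $X$, the formula $\mathrm{near}(a)$ holds at $u$ iff $\bar u_1\le v(X)$. A step for $d$ or $e$ changes $\bar u_1$ by at most one. Thus (3)–(5) hold at the root.

*Cases 2–4.* Take $U=K_o$ and a fresh atom $t$, and put

$$\mathrm{Empty}:=\hat K_bt\wedge\boxplus_bK_b\neg t,\qquad\mathrm{Full}:=K_b\neg t\wedge\boxminus_b\hat K_bt.$$

The formula $\mathrm{Empty}$ forces $C(b)=\emptyset$, since otherwise $b$ could add a skill she already has. Similarly, $\mathrm{Full}$ forces $C(b)=\mathsf S$. Let $\mathrm{Fin}$ be $Q_aQ_b(a\prec b\to\delta)$ together with the extra conjunct in the following table.

| Case | $\delta$ | Extra conjunct | $v$ |
|---|---|---|---|
| 2 | $F_{\{a,b\}}\approx K_a$ | $\mathrm{Empty}$, if $Q=\boxplus$ | $v^+$ |
| 3 | $\hat\boxminus_b(K_b\approx K_a)$ | $\mathrm{Empty}$, if $Q=\boxplus$ | $v^+$ |
| 4 | $D_{\{a,b\}}\approx K_a$ | $\mathrm{Full}$ | $v^-$ |

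Consider a model of $\theta^Q\wedge\mathrm{Fin}$ and an element $\tau(Y)$ of $\mathfrak A$, with $Y\in\mathrm{Rng}(b)$. In Cases 2 and 3, $Y$ is finite, and every predecessor of $\tau(Y)$ is the trace of a subset of $Y$. In Case 4, $Y$ is cofinite, and every predecessor is the trace of a superset of $Y$. So there are finitely many predecessors.

In the induced model, suppose that $a$ and $b$ have sets $X$ and $Y$ with $v(X)<v(Y)$ in $\mathbb N$. In Cases 2 and 4, $\delta$ follows from (2). In Case 3, removing the skill $v(X)+1$ from $Y$ gives a set of value $v(X)$, so $\delta$ holds again.

To satisfy $\mathrm{Empty}$, add one world that is alone in its class for every skill. To satisfy $\mathrm{Full}$, add for each $s\in\mathsf S$ a world that is alone in its class for $s$ and shares the root's class for every other skill. In both constructions, $t$ is true exactly at the new worlds, which also satisfy all probes and falsify $p$. We obtain a partition model with the same slots and traces, and the extra conjunct holds at its root. ∎

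The following upper bounds apply to the full language.

**Lemma 10.** *Satisfiability is in $\Sigma^1_1$ under the finite semantics and in $\Sigma^2_1$ under the unrestricted semantics, both over all models and over partition models.*

*Proof.* Suppose $M,w\models\varphi$. Let $\mathcal C$ be the set of capability functions reachable from the initial one by finitely many updates with admissible sets or learning steps. It is countable under the finite semantics, and has size at most $\mathfrak c=2^{\aleph_0}$ under the unrestricted one.

Close $\{w\}$ under the following operation. For a world $u$, a function in $\mathcal C$, and a knowledge subformula of $\varphi$ that is false at $u$ under that function, add a refuting world. For $C_G$, also add a finite path to it. By induction, the resulting submodel agrees with $M$ on all subformulas of $\varphi$ under all functions in $\mathcal C$. Its size is at most $\aleph_0$ or $\mathfrak c$, respectively, and it is a partition model if $M$ is.

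Under the finite semantics, such a model and its table of truth values are coded by a set of numbers, and correctness of the table is arithmetical. Under the unrestricted semantics, they are coded by a set of reals, and correctness is expressible in second-order arithmetic. ∎

### 3.5 The finite semantics: $\Pi^0_1$ or $\Sigma^1_1$ complete

We now show that Lemma 9 accounts for every failure of axiomatizability under the finite semantics. Fix a formula $\varphi$ without common knowledge, and let $N$ be the finite set of skills it names. Only the agents and atoms of $\varphi$ need to be considered.

**Definition 11 (general model).** A *general model* consists of:

- a Boolean algebra $B$ with distinct algebraic atoms $[s]$ for $s\in N$;
- a nonempty set $V$ of worlds, with a valuation;
- a symmetric function $\varepsilon:V\times V\to B$ such that $\varepsilon(w,u)=1$ implies $w=u$;
- a capability $c(a)\in B$ for each agent;
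- a set $I\subseteq B$ of admissible elements.

For $J\subseteq N$, write $[J]=\bigvee_{s\in J}[s]$. We require $\nu:=\neg[N]$ to be nonzero. For the unrestricted semantics, we require $I=B$. For the finite semantics, we require that $0\notin I$, that $I\cup\{0\}$ is an ideal containing every $[s]$, and that every nonzero element lies above a member of $I$.

Truth is defined as in Section 2.2, with the order and operations of $B$ in place of those of $\wp(\mathsf S)$, with $[J]$ in place of $J$, and with $I$ in place of $\mathrm{Adm}$.

Every model is a general model with $B=\wp(\mathsf S)$. Moreover, general models form a finitely axiomatizable class of two-sorted structures, and the truth clauses translate $\varphi$ effectively into first-order logic. Satisfiability in general models is therefore in $\Pi^0_1$. It remains to turn general models into ordinary ones.

**Lemma 12.** *Let $\varphi\in\mathcal L_\Lambda$ hold at a world of a general model. Suppose we have:*

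- *a family $\mathcal X\subseteq\wp(\mathsf S)$ containing $\emptyset$ and $\mathsf S$;*
- *a monotone map $f:\mathcal X\to B$ with $f(\emptyset)=0$, $f(\mathsf S)=1$ and every $c(a)$ in its range;*
- *a surjection $g:\mathrm{Adm}\to I$.*

*Suppose that each equation below whose symbol belongs to $\Lambda$ holds for all $X,Y\in\mathcal X$, $J\subseteq N$ and $S\in\mathrm{Adm}$, with the argument on its left side belonging to $\mathcal X$:*

$$\begin{array}{llll}D:&f(X\cup Y)=f(X)\vee f(Y)\qquad&F:&f(X\cap Y)=f(X)\wedge f(Y)\\ +:&f(X\cup J)=f(X)\vee[J]&\boxplus:&f(X\cup S)=f(X)\vee g(S)\\ -:&f(X\setminus J)=f(X)\wedge\neg[J]&\boxminus:&f(X\setminus S)=f(X)\wedge\neg g(S)\\ {=}:&f(J)=[J]&\Box:&f(S)=g(S).\end{array}$$

*Then $\varphi$ is satisfiable.*

*Proof.* Apply Lemma 1 to $T_X=\{(w,u)\mid f(X)\le\varepsilon(w,u)\}$, and pull the valuation back along $\pi$. We claim that, for every capability function $C$ with values in $\mathcal X$, a subformula of $\varphi$ holds at $\sigma$ under $C$ iff it holds at $\pi\sigma$ under $f\circ C$.

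The proof is by induction. The cases for knowledge operators follow from (1) and the equations for $D$ and $F$. The cases $+$, $-$ and $=$ follow from their equations, and copying a capability commutes with $f$. The cases for quantifiers follow from their equations and the surjectivity of $g$. Finally, choose $C$ with $f\circ C=c$. ∎

**Lemma 13.** *Under the finite semantics, a formula of $\mathcal L_{\Lambda_\uparrow}$ or $\mathcal L_{\Lambda_\downarrow}$ that has a general model is satisfiable.*

*Proof.* By the Löwenheim–Skolem theorem, take the general model to be countable. We first construct, for any $b_1,\dots,b_k\in B$, a union-preserving map whose range contains these elements.

Let $b'_1,\dots,b'_m$ be the nonzero elements among the $b_i\wedge\nu$. The set $I'=\{i\in I\mid i\le\nu\}$ is countable and nonempty. Partition $\mathsf S\setminus N$ into infinite sets $\Delta_0,\dots,\Delta_m$. Choose $\lambda:\mathsf S\setminus N\to I'$ that maps $\Delta_0$ onto $I'$ and is constant on each $\Delta_j$ with $j\ge1$, with value below $b'_j$.

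Let $\mathcal Y$ consist of the sets $X$ for which $X\setminus N$ is either all of $\mathsf S\setminus N$, or the union of a finite set with some of $\Delta_1,\dots,\Delta_m$. These alternatives are exclusive, since $\Delta_0$ is infinite. In the first case put $g(X)=[X\cap N]\vee\nu$. In the second put

$$g(X)=[X\cap N]\ \vee\ \bigvee\lambda[X\setminus N]\ \vee\ \bigvee\{b'_j\mid j\ge1,\ \Delta_j\subseteq X\}.$$

All these joins are finite, and we have $g(\emptyset)=0$ and $g(\mathsf S)=1$.

A member of $\mathcal Y$ meets each $\Delta_j$ in a finite set or contains it. Hence $g$ preserves binary unions. For $J\subseteq N$, we have $g(J)=[J]$ and $g(X\setminus J)=g(X)\wedge\neg[J]$, since all terms other than $[X\cap N]$ lie below $\nu$.

Every $b\in B$ equals $[J]\vee(b\wedge\nu)$, where $J=\{s\in N\mid[s]\le b\}$. As $g(\Delta_j)=b'_j$, each $b_i$ is in the range of $g$. The same decomposition shows that each $i\in I$ equals $g(J)$ for a nonempty $J\subseteq N$, or $g(J\cup\{s\})$ for some $J\subseteq N$ and $s\in\Delta_0$. Conversely, $g$ sends finite nonempty sets into $I$. So $g$ maps $\mathrm{Adm}$ onto $I$.

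For $\Lambda_\uparrow$, let the $b_i$ be the capabilities $c(a)$. Lemma 12 applies with $\mathcal X=\mathcal Y$ and $f=g$.

For $\Lambda_\downarrow$, let the $b_i$ be the elements $\neg c(a)$, and put

$$\mathcal X=\{\mathsf S\setminus Y\mid Y\in\mathcal Y\},\qquad f(X)=\neg g(\mathsf S\setminus X).$$

The equations for $F$, $-$ and $\boxminus$ hold because $g$ preserves unions. Those for $+$ and $=$ follow from $g(Y\setminus J)=g(Y)\wedge\neg[J]$. Lemma 12 applies again. ∎

**Remark 1.** For partition models, add the axioms $\varepsilon(w,w)=1$ and $\varepsilon(w,u)\wedge\varepsilon(u,u')\le\varepsilon(w,u')$ to Definition 11. The relations $T_X$ in Lemma 12 are then equivalence relations, so Lemma 1 yields a partition model. Every upper bound obtained from Lemma 12 thus holds over partition models as well.

**Theorem 14.** *Suppose $\Lambda$ contains a quantifier. Under the finite semantics, satisfiability for $\mathrm L_\Lambda$ is $\Pi^0_1$ complete if $\Lambda\subseteq\Lambda_\uparrow$ or $\Lambda\subseteq\Lambda_\downarrow$, and $\Sigma^1_1$ complete otherwise. The same holds over partition models.*

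*Proof.* The first assertion follows from Corollary 8, Lemma 13 and Remark 1.

Suppose $\Lambda$ is contained in neither set. If $C\in\Lambda$, Case 1 of Lemma 9 applies. Otherwise, if $\boxminus\in\Lambda$, then $\Lambda$ contains $\boxplus$, $\Box$ or $D$, and Case 3 or 4 applies. If $\Lambda$ contains neither $C$ nor $\boxminus$, it contains $F$ and one of $\boxplus,\Box$, so Case 2 applies. Lemma 10 gives the upper bound. ∎

### 3.6 The unrestricted semantics without common knowledge: $\Pi^0_1$ complete

All equations of Lemma 12 hold at once if $f=g$ is a surjective Boolean homomorphism that respects the named skills. We cannot expect such a map onto a countable general model, so we enlarge the model while constructing the map. The use of a reserve of independent sets in a transfinite construction is borrowed from Kunen [18] and Shelah [19].

We need two classical facts, both found in [20]. First, $\wp(\mathbb N)$ has a free subalgebra on $\mathfrak c$ generators. Second, by Sikorski's extension theorem, a homomorphism from a subalgebra into a complete Boolean algebra extends to the whole algebra.

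**Lemma 15.** *Let $\mathfrak H$ be a countable structure in a countable language, with a definable nontrivial Boolean algebra $B(\mathfrak H)$. Then $\mathfrak H$ has an elementary extension $\mathfrak H^*$ such that $B(\mathfrak H^*)$ is a homomorphic image of $\wp(\mathbb N)$.*

*Proof. Step 1: extending a homomorphism.* Let $A_0\subseteq A_1$ be Boolean algebras of size at most $\mathfrak c$. Let $\mathfrak G$ be an elementary extension of $\mathfrak H$ of size at most $\mathfrak c$, and let $h:A_0\to B(\mathfrak G)$ be a homomorphism. We claim that $h$ extends to a homomorphism $A_1\to B(\mathfrak G')$ for some elementary extension $\mathfrak G'$ of $\mathfrak G$ of size at most $\mathfrak c$.

Add to the elementary diagram of $\mathfrak G$ a constant for each element of $A_1$, together with sentences saying that these constants define a homomorphism extending $h$. A finite part of this theory involves only a finite subalgebra $A$ of $A_1$. Below each atom $x$ of $A\cap A_0$, choose one atom $x'$ of $A$. Then

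$$y\longmapsto\bigvee\{h(x)\mid x\text{ is an atom of }A\cap A_0\text{ and }x'\le y\}$$

is a homomorphism $A\to B(\mathfrak G)$ that agrees with $h$ on $A\cap A_0$. The claim follows from compactness and the Löwenheim–Skolem theorem.

*Step 2: a reserve of independent elements.* Let $\mathcal O$ be the complete Boolean algebra of regular open subsets of the product space $2^{\omega_1\times\mathfrak c}$. For $\alpha<\omega_1$, let $\mathcal O_\alpha$ be the subalgebra of those sets that depend only on coordinates in $\alpha\times\mathfrak c$.

The space has the countable chain condition. Each regular open set is therefore the interior of the closure of a countable union of basic clopen sets. It follows that $|\mathcal O|=\mathfrak c$ and $\mathcal O=\bigcup_{\alpha<\omega_1}\mathcal O_\alpha$.

For $\xi<\mathfrak c$, let $u_{\alpha,\xi}=\{x\mid x(\alpha,\xi)=1\}\in\mathcal O_{\alpha+1}$. Every nonzero member of $\mathcal O_\alpha$ meets every basic clopen set that specifies only coordinates in $\{\alpha\}\times\mathfrak c$. Thus the $u_{\alpha,\xi}$ are free over $\mathcal O_\alpha$. In other words, any homomorphism on $\mathcal O_\alpha$, together with any choice of values for the $u_{\alpha,\xi}$, extends to the subalgebra they generate with $\mathcal O_\alpha$.

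*Step 3: the construction.* We build an elementary chain $(\mathfrak H_\alpha)_{\alpha<\omega_1}$ of structures of size at most $\mathfrak c$, and an increasing chain of homomorphisms $h_\alpha:\mathcal O_\alpha\to B(\mathfrak H_\alpha)$.

Start with $\mathfrak H_0=\mathfrak H$ and the unique homomorphism on $\mathcal O_0=\{0,1\}$. Given $h_\alpha$, extend it by sending the $u_{\alpha,\xi}$ onto $B(\mathfrak H_\alpha)$. Then use Step 1 to extend it to $\mathcal O_{\alpha+1}$. At a limit $\alpha$, take the unions of both chains and use Step 1 to extend the map to $\mathcal O_\alpha$.

Let $\mathfrak H^*=\bigcup_\alpha\mathfrak H_\alpha$. The range of $h_{\alpha+1}$ includes $B(\mathfrak H_\alpha)$, so $\bigcup_\alpha h_\alpha$ maps $\mathcal O$ onto $B(\mathfrak H^*)$.

Finally, map a free subalgebra of $\wp(\mathbb N)$ on $\mathfrak c$ generators onto $\mathcal O$. Since $\mathcal O$ is complete, this homomorphism extends to $\wp(\mathbb N)$. Composing the two surjections proves the lemma. ∎

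**Lemma 16.** *Under the unrestricted semantics, a formula without common knowledge that has a general model is satisfiable.*

*Proof.* Take a countable general model, and apply Lemma 15 to the relative algebra $\{b\in B\mid b\le\nu\}$. The formula still holds in the resulting elementary extension. Since $\mathsf S\setminus N$ is countably infinite, there is a homomorphism $h$ from $\wp(\mathsf S\setminus N)$ onto the relative algebra of that extension. Put

$$f(X)=[X\cap N]\vee h(X\setminus N).$$

This is a Boolean homomorphism with $f(J)=[J]$ for $J\subseteq N$. It is onto the whole algebra because the $[s]$ are atoms. Lemma 12 applies with $\mathcal X=\wp(\mathsf S)$ and $g=f$. ∎

### 3.7 The full logic under the unrestricted semantics: $\Sigma^2_1$ complete

Common knowledge makes the numbers standard. Once they are standard, distributed and field knowledge can force every set of numbers to be represented.

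**Lemma 17.** *Under the unrestricted semantics, satisfiability for $\mathrm L_{CDF\Box}$ is $\Sigma^2_1$ hard, both over all models and over partition models.*

*Proof.* Take an instance of (P3), with equality of sets expressed through membership. By coding $A$ as $\{0\}\cup\{n+2\mid n\in A\}$, we may assume that its truth does not depend on whether $\emptyset$ or $\mathbb N$ belongs to $\Gamma$. Let $\theta$ be its conjunction with $\mathrm{Ar}$ and the sentences

$$\forall a\,\exists\xi\,\forall b\,(b\in\xi\leftrightarrow b=a),\tag{6}$$

$$\forall\xi\,\forall\eta\,\big(\forall a\,(a\in\xi\leftrightarrow a\in\eta)\to(\Gamma(\xi)\leftrightarrow\Gamma(\eta))\big).\tag{7}$$

Take $Q=\Box$ and $U=C_{\{d,e\}}$, and treat set variables as further agents. With fresh atoms $m,m',p'$, put $\mathrm{mem}(a,O):=\langle p\rangle(\mathrm{at}_1(a)\wedge Om)$, and extend the translation by

$$(a\in\xi)^*:=\mathrm{mem}(a,K_\xi),\qquad\Gamma(\xi)^*:=\hat U(p'\wedge K_\xi m\wedge\neg K_\xi m'),\qquad(\forall\xi\,\psi)^*:=\Box_\xi\psi^*.$$

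Traces still involve only the six probes, and the last two conjuncts of $\theta^\Box$ involve only number variables. Let $\mathrm{Hom}$ be $\Box_a\Box_\xi\Box_\eta(\mathrm{num}(a)\to\chi)$, where $\chi$ is the conjunction of

$$\begin{aligned}\mathrm{mem}(a,D_{\{\xi,\eta\}})&\leftrightarrow\big(\mathrm{mem}(a,K_\xi)\vee\mathrm{mem}(a,K_\eta)\big),\\ \mathrm{mem}(a,F_{\{\xi,\eta\}})&\leftrightarrow\big(\mathrm{mem}(a,K_\xi)\wedge\mathrm{mem}(a,K_\eta)\big).\end{aligned}$$

Let $\mathrm{Fin}$ be the conjunction of (3)–(5). We show that $\theta^\Box\wedge\mathrm{Fin}\wedge\mathrm{Hom}$ is satisfiable iff the instance is positive.

Suppose the formula is satisfiable. As in Lemma 9, the structure of traces is standard, and we identify it with $\mathbb N$. For $X\subseteq\mathsf S$, let $h(X)$ be the set of $n$ such that $\mathrm{mem}(a,K_\xi)$ holds when $a$ has a set of trace $n$ and $\xi$ has $X$.

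By $\mathrm{Hom}$, the map $h:\wp(\mathsf S)\to\wp(\mathbb N)$ preserves binary unions and intersections. By (6), there are sets $X_n$ with $h(X_n)=\{n\}$. Monotonicity now gives $h(\emptyset)=\emptyset$ and $h(\mathsf S)=\mathbb N$, so $h$ is a Boolean homomorphism. The sets $Y_n=X_n\setminus\bigcup_{k<n}X_k$ are pairwise disjoint and satisfy $h(Y_n)=\{n\}$.

Given $A\subseteq\mathbb N$, put $Y=\bigcup_{n\in A}Y_n$. If $n\in A$, then $Y_n\subseteq Y$, so $n\in h(Y)$. If $n\notin A$, then $Y_n\cap Y=\emptyset$, so $n\notin h(Y)$. Hence $h(Y)=A$, and $h$ is surjective.

By (7), the truth of $\Gamma(\xi)^*$ depends only on the image under $h$ of the set that $\xi$ has. It therefore defines a family $\Gamma\subseteq\wp(\mathbb N)$. The induction in Lemma 5, with the surjectivity of $h$ used for set quantifiers, shows that $\theta$ holds for this family.

Conversely, suppose $\theta$ holds for a family $\Gamma$, which we may take to omit $\emptyset$ and $\mathbb N$. In Definition 6, enlarge $Z$ by a point $z_A$ for each $A\in\Gamma$. Treat these points like the root with respect to $\sim_d$, $\sim_e$ and the six probes. Make $p'$ true exactly at these points, and keep $p$ true exactly on $\mathbb N^3$. Use the following additional tests, where $z\in\mathbb N^3$:

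$$\begin{aligned}\mathcal U(z,m)&=\{X\mid z_1\in X\},&\mathcal U(z,m')&=\{X\mid X\ne\emptyset\},\\ \mathcal U(z_A,m)&=\{X\mid A\subseteq X\},\qquad&\mathcal U(z_A,m')&=\{X\mid X\not\subseteq A\}.\end{aligned}$$

In the resulting partition model, $h(X)=X\cap\mathbb N$. When $\xi$ has the set $X$, the formula $\Gamma(\xi)^*$ holds iff $X\cap\mathbb N\in\Gamma$. So $\theta^\Box$ and $\mathrm{Hom}$ hold at the root, and $\mathrm{Fin}$ holds as in Lemma 9. ∎

Combining Corollary 8, Lemmas 9, 10, 16 and 17, and Remark 1 gives the second main theorem.

**Theorem 18.** *Suppose $\Lambda$ contains a quantifier. Under the unrestricted semantics, satisfiability for $\mathrm L_\Lambda$ is:*

1. *$\Pi^0_1$ complete if $C\notin\Lambda$;*
2. *$\Sigma^1_1$ hard and in $\Sigma^2_1$ if $C\in\Lambda$;*
3. *$\Sigma^2_1$ complete if $\{C,D,F,\Box\}\subseteq\Lambda$.*

*In particular, $\mathrm L_\Lambda$ is recursively axiomatizable iff $C\notin\Lambda$. The same holds over partition models.*

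**Corollary 19.** *There is a formula of $\mathcal L_{CDF\Box}$ that, provably in ZFC, is satisfiable under the unrestricted semantics iff the continuum hypothesis holds.*

*Proof.* The continuum hypothesis holds iff $\wp(\mathbb N)$ has a linear order in which every element has countably many predecessors. This is an instance of (P3). The predicate $\Gamma$ codes the order by pairing, and a family is countable iff its members occur among the columns of a single subset of $\mathbb N$. Apply the reduction of Lemma 17. ∎

## 4 Discussion

The questions of decidability and recursive axiomatizability now have answers for all 2048 logics under both semantics.

- Exactly the 256 logics without quantifiers are decidable.
- Under the finite semantics, 256 further logics are recursively axiomatizable. They include the logic of knowability $\mathrm L_\boxplus$ and the logic of forgettability $\mathrm L_\boxminus$. The other 1536, including their combination $\mathrm L_{\boxplus\boxminus}$, have $\Pi^1_1$ complete validity problems.
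- Under the unrestricted semantics, common knowledge is the only obstacle to axiomatizing a logic with quantifiers.

The full logic therefore has no recursive axiomatization under either semantics.

The exact boundary in Theorem 14 is proved for the convention of [1] that admissible sets are nonempty. The formulas $\mathrm{Empty}$ and $\mathrm{Full}$ rely on that convention, and we used them for the pairs $\{F,\boxplus\}$, $\{\boxplus,\boxminus\}$ and $\{D,\boxminus\}$. The reductions for common knowledge, for $\{F,\Box\}$ and for $\{\boxminus,\Box\}$ also work when the empty set is admissible. The negative result for the full logic is thus independent of the convention.

Three questions remain. Our positive results are effective reductions to first-order logic, and we have not given Hilbert systems in the modal languages themselves. Under the unrestricted semantics, we have not determined the exact degree of the quantified logics that contain $C$ but omit one of $D$, $F$ and $\Box$. Finally, our undecidability proof uses four agents, and we have not determined the least number needed for each quantifier.

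## References

1. X. Liang and Y. N. Wáng. Epistemic skills: Logical dynamics of knowing and forgetting. *GandALF 2024*. arXiv:2410.22763.
2. X. Liang and Y. N. Wáng. Epistemic skills: Reasoning about knowledge and oblivion. *Logical Methods in Computer Science* 22(2), 21:1–21:47, 2026.
3. X. Liang and Y. N. Wáng. Field knowledge as a dual to distributed knowledge: A characterization by weighted modal logic. arXiv:2407.00687, 2024.
4. P. Balbiani, A. Baltag, H. van Ditmarsch, A. Herzig, T. Hoshi and T. de Lima. 'Knowable' as 'known after an announcement'. *Review of Symbolic Logic* 1(3), 2008.
5. T. French and H. van Ditmarsch. Undecidability for arbitrary public announcement logic. *Advances in Modal Logic* 7, 2008.
6. R. Galimullin and L. B. Kuijer. Satisfiability of arbitrary public announcement logic with common knowledge is $\Sigma^1_1$-hard. arXiv:2307.05060, 2023.
7. A. Padmanabha and R. Ramanujam. Two variable fragment of term modal logic. arXiv:1904.10260, 2019.
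8. K. Fine. Propositional quantifiers in modal logic. *Theoria* 36, 1970.
9. D. Skvortsov. Logic of infinite problems and Kripke models on atomic semilattices of sets. *Soviet Mathematics Doklady* 20, 1979.
10. R. N. Almeida and S. B. Knudstorp. Medvedev logic is undecidable. arXiv:2609.13359, 2026.
11. P. Pawlowski. Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed? arXiv:2609.11576, 2026.
12. L. Henkin. Completeness in the theory of types. *Journal of Symbolic Logic* 15, 1950.
13. M. Fortin, L. B. Kuijer, P. Totzke and M. Zimmermann. HyperLTL satisfiability is $\Sigma^1_1$-complete, HyperCTL\* satisfiability is $\Sigma^2_1$-complete. *MFCS 2021*.
14. A. S. Kahr, E. F. Moore and H. Wang. Entscheidungsproblem reduced to the $\forall\exists\forall$ case. *Proceedings of the National Academy of Sciences* 48, 1962.
15. M. Y. Vardi. The taming of converse: Reasoning about two-way computations. *Logics of Programs*, LNCS 193, 1985.
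16. S. Tobies. *Complexity Results and Practical Algorithms for Logics in Knowledge Representation*. PhD thesis, RWTH Aachen, 2001. arXiv:cs/0106031.
17. P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.
18. K. Kunen. Ultrafilters and independent sets. *Transactions of the American Mathematical Society* 172, 1972.
19. S. Shelah. Every two elementarily equivalent models have isomorphic ultrapowers. *Israel Journal of Mathematics* 10, 1971.
20. S. Koppelberg. *Handbook of Boolean Algebras*, Volume 1. North-Holland, 1989.
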